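\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\TV}{{\rm TV}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Law}{\mathcal L}

\begin{document}
\title{A Sharp Threshold for Oracle Inference on All Connectivity Matrices in Multi-layer Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Comparing, grouping and pooling the layers of a network require joint inference on all of its connectivity matrices. We determine when such inference can be done as if the communities were known. We consider the multi-layer stochastic block model with $n$ nodes, $L$ layers, a fixed number of communities, independent random labels, and edge probabilities of a common order $\rho$. We assume that $L\to\infty$, $L=o(n)$ and $\log L\lesssim nL\rho=o(\sqrt L)$. The Le Cam distance between the models with hidden and with observed communities has a sharp threshold, located where the Chernoff--Hellinger divergence accumulated over the layers equals $\frac12\log L$. Above the threshold the distance tends to zero. Every oracle test and confidence set can then be reproduced, even where exact recovery of the communities is impossible. Below the threshold the distance tends to one. No rank condition is imposed. Above the threshold we also obtain, when $L=o(n^2\rho)$, a normal approximation in total variation for the estimates of all scaled connectivity matrices at once. For a given set of $s=o(L)$ layers the threshold is $\frac12\log s$. The results are information-theoretic, and our procedure is not claimed to run in polynomial time.
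\end{abstract}

\section{Introduction}
A multi-layer network records several kinds of relations on one set of nodes, for instance the trade in many commodities among the same countries. In the multi-layer stochastic block model (multi-layer SBM) \citep{han2015,paul2016}, the layers share their communities and each layer has its own connectivity matrix. The differences between layers are then described entirely by these matrices.

Much is known about recovering the communities \citep{paul2016,leilin2023,lzz2023}, and a distribution theory for the connectivity matrices has begun to form. \citet{arroyo2021} and \citet{zheng2022} proved central limit theorems for spectral estimators when every layer has full rank. \citet{su2024}, the starting point of this paper, allowed the layers to be rank-deficient. These theorems contain a bias term and need an average degree of order at least $\log n$ in each layer. For related latent space models with dense layers, \citet{liu2026} and \citet{xie2026} estimated and removed the bias. All of these normal limits describe a fixed number of coordinates at a time.

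The questions that motivate this theory involve all layers together. \citet{su2024} test the $\binom L2$ pairwise equalities of layers simultaneously, and they ask how groups of similar layers should be pooled. For an oracle who sees the communities these are classical problems about independent binomial counts. We therefore ask when the communities can be treated as known for \emph{every} question about the connectivity matrices. The closest earlier result is that of \citet{bickel2013}. For a single layer whose degree grows faster than $\log n$, they showed that the likelihood ratios with hidden and with observed labels are asymptotically the same. In that regime the communities can be recovered exactly.

We show that exact recovery is not what is needed. Let $I$ be the Chernoff--Hellinger divergence \citep{abbe2015} between the two closest communities, summed over the layers. Exact recovery requires $I\ge(1-o(1))\log n$. Under Assumptions \ref{as1} and \ref{as2} below, which allow any diverging number $L=o(n)$ of sparse layers, oracle inference becomes possible at
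\[
I=\tfrac12\log L .
\]
The constant has a simple explanation. A fraction of about $e^{-I}$ of the nodes is ambiguous, and this inflates the variance of the estimates by a factor of about $1+e^{-I}$. In dimension $L$ such an inflation is visible when $e^{-I}\sqrt L$ is large. The same square-root law governs sample amplification \citep{axelrod2024}. The difficulty is to show that nothing more is lost. At the threshold about $n/\sqrt L$ nodes are misclassified, the errors depend on the very edges that are to be counted, and the number of unknown parameters diverges.

The paper makes three contributions. First, above the threshold we turn the unlabeled network into a statistic whose law is close in total variation to that of the oracle's sufficient statistic. This is asymptotic equivalence in the sense of \citet{lecam1986}, and it holds uniformly over a global parameter space. When the number of layers is small compared with the number of edges per layer, it yields a joint normal limit for all layers with no bias term. Second, below the threshold we exhibit an estimation problem in which the oracle succeeds with probability tending to one and every procedure without the labels fails with probability tending to one. Third, we show that the threshold depends on the number of layers under study: for a given set of $s=o(L)$ layers it is $\frac12\log s$.

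Section \ref{method} describes the model and the procedure. Section \ref{asym} states the threshold and its consequences. Section \ref{ext} treats subsets of layers, and Section \ref{concl} lists open problems. The proofs are in the Appendix.

\section{Methodology}\label{method}
We first define the oracle experiment and then describe how to imitate it.

\noindent\emph{Notation:} Let $[n]=\{1,\dots,n\}$. The largest absolute entry of an array is $\|\cdot\|_\infty$, and the Frobenius norm is $\|\cdot\|_F$. We write $\Law(\cdot)$ for a law and $\TV\in[0,1]$ for total variation distance. For labelings $x,y\in[K]^n$, $|x-y|$ is their Hamming distance. The \emph{type} of a pair of nodes $e=\{i,j\}$ under $y$ is the unordered pair of labels $y_e=\{y_i,y_j\}$, and $\nu_k(y)$ is the number of pairs of type $k$. For a symmetric matrix $B$ and a type $k=\{a,b\}$, we put $B(k)=B_{ab}$.

\subsection{Multi-layer SBMs and the oracle experiment}
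The parameter is $\theta=(\pi,B_1,\dots,B_L)$, where $\pi$ is a probability vector on $[K]$ and each $B_l$ is a symmetric $K\times K$ matrix. The labels $z_1,\dots,z_n$ are independent with law $\pi$. Given $z$, the edges are independent, with
\[
A_{l,e}\sim{\rm Bernoulli}\big(\rho B_l(z_e)\big).
\]
Let $\Omega$ be the set of $\theta$ with $\pi_a\ge1/\kappa$ and $1/\kappa\le B_{l,ab}\le\kappa$ for all $l,a,b$. The numbers $K$, $\kappa$ and $\rho$ are given. We write
\[
d=nL\rho,\qquad m=n^2\rho=nd/L,\qquad \eta=\sqrt{L/n}.
\]
Thus $d$ is the order of the total degree of a node, and $m$ is the order of the number of edges in one layer.

The oracle observes $A$ and the partition $[z]$ of the nodes into communities, without their names. For a parameter set $\Omega'$, the Le Cam distance between observing $A$ and observing $(A,[z])$ is
\[
\Delta(\Omega')=\inf_T\sup_{\theta\in\Omega'}\TV\big(\Law_\theta(T(A)),\ \Law_\theta(A,[z])\big),
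\]
where $T$ ranges over randomized maps that do not depend on $\theta$. For any loss with values in $[0,1]$, the risk function of any oracle procedure can be matched from $A$ alone up to $\Delta(\Omega')$.

For a network $Y$ and a labeling $y$, define the block counts $N_{l,k}(Y,y)=\sum_{e:\,y_e=k}Y_{l,e}$. Let $N=N(A,z)$, and let $\bm n=(n_1,\dots,n_K)$ be the community sizes. The pair $(\bm n,N)$ is sufficient for $(A,z)$. To regenerate the data from it, draw a uniform labeling with sizes $\bm n$ and place the prescribed numbers of edges uniformly in each block. Renaming the communities in $(\bm n,N)$ does not change the law of the resulting network and partition. It is therefore enough to imitate $(\bm n,N)$ up to renaming.

\subsection{Reconstruction of the oracle counts}\label{proc}
Suppose that $Y$ is obtained by keeping each edge of $A$ with probability $u$. For a trial parameter $\vartheta=(\pi',B_1',\dots,B_L')$, put
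\[
w_\vartheta(y)=\prod_i\pi'_{y_i}\prod_{l,e}B_l'(y_e)^{Y_{l,e}}\exp\{-u\rho B_l'(y_e)\}.
\]
The \emph{local posterior} centered at a labeling $x$ is
\[
Q^Y_{\vartheta,x}(y)\ \propto\ w_\vartheta(y)\,\I\{|y-x|\le rn\}.
\]
The procedure uses two small constants $r$ and $\gamma\le1/2$. If a step is undefined, the output is arbitrary.

\begin{enumerate}
\item \emph{Splitting.} Assign each edge independently to $A^{(1)}$ with probability $\gamma$ and to $A^{(2)}$ otherwise. Split $A^{(2)}$ in the same way, with equal probabilities, into $A'$ and $A''$.

\item \emph{Pilot.} Maximize $\sum_{l,e}\{A'_{l,e}\log B'_l(y_e)-\frac{1-\gamma}2\rho B_l'(y_e)\}$ over labelings $y$ and symmetric matrices $B_l'$ with entries in $[1/\kappa,\kappa]$. Call the maximizing labeling $x$. Define
\[
\hat G_{l,ab}=\frac{2}{(1-\gamma)m}\sum_{i\ne j:\ x_i=a,\ x_j=b}A''_{l,\{i,j\}},\qquad R(y)_{ab}=\frac{\#\{i:x_i=a,\ y_i=b\}}n .
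\]
For a $K\times K$ matrix $R$, let $\vartheta(R)=\big(R^T\bm1,(R^{-1}\hat G_lR^{-T})_{l\le L}\big)$. Start from $R_0=R(x)$, and let $R_{t+1}$ be the mean of $R(y)$ under $Q^{A^{(2)}}_{\vartheta(R_t),x}$. Set $\hat\vartheta=\vartheta(R_n)$ and $\hat\pi=R_n^T\bm 1$.

\item \emph{First imputation.} Draw $y^{(1)}\sim Q^A_{\hat\vartheta,x}$ and set $X^{(1)}=N(A^{(1)},y^{(1)})$. Discard $A^{(1)}$ and $y^{(1)}$.

\item \emph{Second imputation.} Draw $\tilde\pi$ uniformly from the vectors with sum one and $\|\tilde\pi-\hat\pi\|_\infty\le\eta$. Let $\tilde\vartheta=(\tilde\pi,\tilde B_1,\dots,\tilde B_L)$, where
\[
\tilde B_{l,ab}=(1+\I\{a=b\})\,X^{(1)}_{l,\{a,b\}}\big/(\gamma m\tilde\pi_a\tilde\pi_b).
\]
Draw $y^{(2)}\sim Q^{A^{(2)}}_{\tilde\vartheta,x}$ and set $X^{(2)}=N(A^{(2)},y^{(2)})$.

\item \emph{Output.} Return $\hat N=X^{(1)}+X^{(2)}$, and $\hat{\bm n}$ drawn uniformly from the integer vectors with sum $n$ and $\|\hat{\bm n}-n\hat\pi\|_\infty\le\sqrt n/d$.
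\end{enumerate}

Statements about the output hold \emph{up to renaming}. This means that we apply to the output the permutation of $[K]$ that brings $x$ closest to $z$.

\begin{remark}
Converting one part of the data and then using the converted part as the pilot for the rest is a device of \citet{nussbaum1996}. Here the two parts share their latent labels, and each imputation must use almost all edges if the constant $1/2$ is to be reached. The imputed labels therefore depend on the edges that they are used to count. Lemma \ref{impute} controls this dependence.
\end{remark}

\section{Asymptotic properties}\label{asym}
All limits are taken as $n\to\infty$. We use two assumptions.

\begin{assump}\label{as1}
The numbers $K\ge2$ and $\kappa\ge K$ are fixed.
\end{assump}

The communities thus have comparable sizes and the edge probabilities have a common order. The matrices $B_l$ may be rank-deficient, assortative or disassortative, and they may all be different.

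\begin{assump}\label{as2}
$L\to\infty$, $L=o(n)$, $d\gtrsim\log L$ and $d=o(\sqrt L)$.
\end{assump}

The transition occurs at $d\asymp\log L$, which lies in this range. The condition $d=o(\sqrt L)$ lets us replace Bernoulli by Poisson edges; see also Remark \ref{dense}.

For $t\in[0,1]$ let $\psi_t(p,q)=tp+(1-t)q-p^tq^{1-t}$, and define
\[
J_t(a,b)=\frac1L\sum_{l=1}^L\sum_{c=1}^K\pi_c\,\psi_t(B_{l,ac},B_{l,bc}),\qquad J(\theta)=\min_{a\ne b}\max_{0\le t\le1}J_t(a,b).
\]
The divergence of the Introduction is $I=dJ(\theta)$. We consider the global and local parameter sets
\[
\Omega(J_0)=\{\theta\in\Omega:J(\theta)\ge J_0\},\qquad
\mathcal U(\theta^0)=\{\theta:\pi=\pi^0,\ \|\theta-\theta^0\|_\infty\le m^{-1/2}\}.
\]
The radius $m^{-1/2}$ is the order of the oracle's standard error.

\begin{theorem}\label{main}
Suppose that Assumptions {\rm\ref{as1}} and {\rm\ref{as2}} hold, and let $J_0>0$ be a constant.

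{\rm(a)} If $\liminf dJ_0/\log L>1/2$, then $\Delta(\Omega(J_0))\to0$. More precisely, for sufficiently small constants $\gamma$ and $r$, and up to renaming,
\[
\sup_{\theta\in\Omega(J_0)}\TV\big(\Law_\theta(\hat{\bm n},\hat N),\ \Law_\theta(\bm n,N)\big)\to0 .
\]

{\rm(b)} If $\limsup dJ_0/\log L<1/2$, then $\Delta(\mathcal U(\theta^0))\to1$ for every sequence $\theta^0\in\Omega$ with $J(\theta^0)\le J_0$. Moreover, there are priors on $\mathcal U(\theta^0)$ and numbers $t_n$ such that the probability of the event
\begin{equation}\label{ball}
\sum_{l=1}^L\|\hat B_l-B_l\|_F^2\le t_n
\end{equation}
tends to one for some estimator based on $N$, and tends to zero for every estimator based on $A$.
\end{theorem}

\begin{remark}
The two parts match. If $J(\theta^0)=J_0$, then $J=J_0+o(1)$ on $\mathcal U(\theta^0)$. Part (a), with $2\kappa$ in place of $\kappa$, then shows that $\Delta(\mathcal U(\theta^0))$ falls from one to zero as $dJ_0/\log L$ crosses $1/2$. For example, take two equally likely communities, and let each layer have within- and between-community probabilities $(\rho p,\rho q)$ or $(\rho q,\rho p)$ for constants $p\neq q$. The threshold is
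\[
nL\rho\,(\sqrt p-\sqrt q)^2=\log L .
\]
\end{remark}

\begin{remark}
Step 1 of the proof of Lemma \ref{lower}, with $S=\emptyset$, shows that at least $ne^{-dJ(\theta)-o(d)}$ labels are fair coin flips given the data and some side information, whenever this number diverges. Hence exact recovery is impossible if $I\le(1-c)\log n$ for a constant $c>0$ and $J(\theta)\ge J_0$. If $L=n^{o(1)}$ and $d\asymp\log L$, part (a) can hold while every method misclassifies $n^{1-o(1)}$ nodes.
\end{remark}

\begin{remark}
Under part (a), any oracle procedure may be run on $(\hat{\bm n},\hat N)$. For instance, with known communities each hypothesis $B_k=B_l$ has an exact conditional test. Holm's method applied to these $\binom L2$ tests, computed from $(\hat{\bm n},\hat N)$, has family-wise error at most $\alpha+o(1)$ and the oracle's power up to $o(1)$. The same transfer applies to simultaneous confidence sets and to procedures that cluster or pool layers.
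\end{remark}

We next consider the scaled connectivity matrices of \citet{su2024}, with entries $M_{l,ab}=\rho\sqrt{n_an_b}\,B_{l,ab}$. Let $\nu_{ab}$ and $\hat\nu_{ab}$ be the numbers of pairs of type $\{a,b\}$ when the sizes are $\bm n$ and $\hat{\bm n}$, respectively. With independent variables $\upsilon_{l,ab}$ uniform on $[-1/2,1/2]$, define for $a\le b$
\[
\hat M_{l,ab}=\frac{\sqrt{\hat n_a\hat n_b}}{\hat\nu_{ab}}\big(\hat N_{l,\{a,b\}}+\upsilon_{l,ab}\big),\qquad \sigma_{l,ab}^2=\frac{n_an_b}{\nu_{ab}}\,\rho B_{l,ab}.
\]

\begin{corollary}\label{clt}
Suppose that the conditions of Theorem {\rm\ref{main}(a)} hold and that $L=o(m)$. Then, up to renaming and uniformly over $\Omega(J_0)$, the total variation distance between the law of
\[
\big((\hat M_{l,ab}-M_{l,ab})/\sigma_{l,ab}\big)_{l\le L,\ a\le b}
\]
and the standard normal law in dimension $LK(K+1)/2$ tends to zero.
\end{corollary}

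The variances are asymptotically those of Theorem 1 in \citet{su2024}. The corollary has no bias term, covers all layers jointly, and allows the average degree in a layer to be of order $(\log L)/L$.

\begin{remark}\label{dense}
If $L/\log^2n\to\infty$, the conclusion $\Delta(\Omega(J_0))\to0$ does not need $d=o(\sqrt L)$. When $d>2J_0^{-1}\log n$, delete edges at random until $d=2J_0^{-1}\log n$, so that Assumption \ref{as2} holds. Lemmas \ref{local} and \ref{pilot} and inequality \eqref{center} then show that $y^{(1)}$ recovers the partition exactly with probability tending to one.
\end{remark}

\section{Extension to subsets of layers}\label{ext}
Suppose now that only the layers in a given set $S$ are of interest, while the others serve to locate the communities. Write $N_S=(N_{l,k})_{l\in S,\,k}$. We change the procedure in two places. In Step 2, $x$ and $R_n$ are computed from the layers outside $S$, and $\hat\vartheta=\vartheta(R_n)$ is then formed for all layers. In Step 4, we take $\tilde\pi=\hat\pi$, and for $l\notin S$ we take $\tilde B_l$ from $\hat\vartheta$.

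\begin{theorem}\label{subset}
Suppose that Assumptions {\rm\ref{as1}} and {\rm\ref{as2}} hold. Let $J_0>0$ be a constant, and let $S\subset[L]$ have size $s\ge2$ with $s=o(L)$.

{\rm(a)} If $\liminf dJ_0/\log s>1/2$, then for sufficiently small constants $\gamma$ and $r$, and up to renaming,
\[
\sup_{\theta\in\Omega(J_0)}\TV\big(\Law_\theta(z,\hat N_S),\ \Law_\theta(z,N_S)\big)\to0 .
\]

{\rm(b)} Suppose that $\limsup dJ_0/\log s<1/2$ and that $\theta^0\in\Omega$ has $J(\theta^0)\le J_0$. Then every randomized statistic $T(A)$, however it is renamed, satisfies
\[
\sup_{\theta\in\mathcal U(\theta^0)}\TV\big(\Law_\theta(T(A)),\ \Law_\theta(N_S)\big)\to1 .
\]
\end{theorem}

In this range, a network with divergence $I$ thus supports joint oracle inference on about $e^{2I}$ layers and no more.

\section{Conclusion}\label{concl}
For sparse multi-layer SBMs under Assumptions \ref{as1} and \ref{as2}, the communities can be treated as known in all inference on the connectivity matrices when the accumulated divergence exceeds $\frac12\log L$ by a constant factor. They cannot when it falls short by a constant factor.

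Several questions remain. First, we have not described the critical window. Second, our procedure maximizes and sums over labelings. \citet{lzz2023} give low-degree evidence that, with polynomially many layers at our sparsity, even detecting the communities can be computationally hard. It would be useful to know whether the remaining steps can be made efficient once a consistent $x$ is available. Third, we have not treated degree-corrected models, fixed labels, or $L\gtrsim n$.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

Appendix \ref{tech} contains the technical lemmas, Appendix \ref{proofs} the proofs of the main results, and Appendix \ref{aux} two auxiliary facts. Assumptions \ref{as1} and \ref{as2} are in force and $n$ is large. Positive constants $c,C$ may change from line to line, and all bounds are uniform in $\theta$.

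Replacing each Bernoulli edge by a Poisson variable with the same mean changes $\Law(z,A)$ by at most
\begin{equation}\label{poisson}
Ln^2(\kappa\rho)^2=\kappa^2d^2/L=o(1)
\end{equation}
in total variation. \emph{In Lemmas \ref{local}--\ref{pilot} and in the proofs of the upper bounds, the edges are Poisson and $\theta\in\Omega(J_0)$.} Randomly split parts of a network are then independent given $z$. Lemmas \ref{local}--\ref{impute} are stated for $A$. They also apply to $A^{(2)}$, with $\rho$ replaced by $(1-\gamma)\rho$.

\subsection{Technical lemmas}\label{tech}
Let $r\le1/(2\kappa)$, and put
\[
\mathcal N=\{\vartheta:\|\vartheta-\theta\|_\infty\le r\},\qquad \mathcal Z=\{z:\|\bm n/n-\pi\|_\infty\le r\}.
\]
Hoeffding's inequality gives $\Pp(z\notin\mathcal Z)\le2Ke^{-2r^2n}$. Let $v_i$ be $d$ plus the total degree of node $i$, and let $v(T)=\sum_{i\in T}v_i$. A function on $[K]^n$ is \emph{regular} if, for every $i$, changing the $i$th label changes it by at most $v_i$.

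Write $Q_{\vartheta,x}=Q^A_{\vartheta,x}$ and $Q_\vartheta=Q_{\vartheta,z}$. The mean and variance under $Q_\vartheta$ are $\langle\cdot\rangle_\vartheta$ and $\Var_\vartheta$. Define two functions of $(A,z)$:
\[
\zeta=1\wedge\sup_{\vartheta\in\mathcal N}\sum_{rn/2<|y-z|\le2rn}\frac{w_\vartheta(y)}{w_\vartheta(z)},\qquad
\chi=\frac1n\sup_{\vartheta\in\mathcal N}\Big\{\langle|y-z|\rangle_\vartheta+\sup_{F\ {\rm regular}}\Var_\vartheta F\Big\}.
\]
For $\vartheta\in\mathcal N$ we have
\begin{align}
\TV(Q_{\vartheta,x},Q_\vartheta)&\le2\zeta&&\text{if }|x-z|\le rn/2,\label{center}\\
|\langle F\rangle_\vartheta-\langle F\rangle_\theta|&\le Cn\chi\|\vartheta-\theta\|_\infty&&\text{if $F$ is regular.}\label{lip}
\end{align}
For \eqref{center}, both measures are within $\zeta$ of the normalized restriction of $w_\vartheta$ to $\{|y-z|\le rn/2\}$. For \eqref{lip}, differentiate along the segment from $\theta$ to $\vartheta$. The derivative of $\langle F\rangle$ is the covariance of $F$ with the derivative of $\log w$, and the latter is $C\|\vartheta-\theta\|_\infty$ times a regular function.

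\begin{lemma}\label{local}
Let $0<\delta<J_0$. For every sufficiently small constant $r$, we have $\E\zeta\le e^{-cn}$ and $\E\chi\le e^{-(J_0-\delta)d}$.
\end{lemma}

\begin{proof}
In this proof the constants $C,C_0,C_1$ do not depend on $r$.

\emph{Step 1: the cost of changing labels.} Let $D(y)=\{i:y_i\ne z_i\}$ and
\[
\lambda(y)=e^{C_0r\,v(D(y))}\prod_{l,e}\Big(\frac{B_l(y_e)}{B_l(z_e)}\Big)^{A_{l,e}}e^{-\rho\{B_l(y_e)-B_l(z_e)\}}.
\]
Suppose that $D(y)$ and $D(y')$ are disjoint, that no edge joins them, and that $|D(y')|\le rn$. Let $y\oplus y'$ be the labeling that makes both sets of changes to $z$. If $C_0$ is large enough, then
\begin{equation}\label{peierls}
w_\vartheta(y\oplus y')\le\lambda(y)\,w_\vartheta(y')\qquad\text{for all }\vartheta\in\mathcal N .
\end{equation}
To see this, compare $\log\{w_\vartheta(y\oplus y')/w_\vartheta(y')\}$ with the logarithm of the product in $\lambda(y)$. The prior contributes at most $C|D(y)|\le rd|D(y)|$. Each edge meeting $D(y)$ contributes a difference of at most $Cr$. The exponential factors contribute a difference of at most $C\rho L|D(y)|(rn+|D(y')|)\le Crd|D(y)|$.

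Let $z\in\mathcal Z$, $1\le|D(y)|\le2rn$, $t\in[0,1]$ and $C_0r\le1$. The Poisson generating function gives
\begin{align*}
\E[\lambda(y)^t\mid z]&\le\exp\Big\{Crd|D(y)|-\rho\sum_{l,e}\psi_t\big(B_l(y_e),B_l(z_e)\big)\Big\}\\
&\le\exp\Big\{-d\sum_{i\in D(y)}\big(J_t(y_i,z_i)-Cr\big)\Big\}.
\end{align*}
In the second line we kept only the pairs with exactly one end in $D(y)$. We used that $\psi_t\ge0$ and that at least $n(\pi_c-3r)$ nodes outside $D(y)$ have label $c$.

The function $t\mapsto J_t(a,b)$ is concave and vanishes at $0$ and $1$, so $J_{1/2}(a,b)\ge J_0/2$ for $a\ne b$. Let $t(y)$ be the maximizing $t$ if $|D(y)|=1$, and $t(y)=1/2$ otherwise. Take $r$ so small that $Cr\le\delta/4$, and put $J_1=J_0-\delta/2$. Then
\begin{equation}\label{moment}
\E[\lambda(y)^{t(y)}\mid z]\le\exp\{-dJ_1\max(1,|D(y)|/2)\}.
\end{equation}
By \eqref{peierls} with $y'=z$, $\zeta$ is at most the sum of $\lambda(y)^{1/2}$ over $rn/2<|y-z|\le2rn$. Hence $\E[\zeta\mid z]\le K^ne^{-dJ_1rn/4}$ on $\mathcal Z$. Since $d\to\infty$, the first claim follows.

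\emph{Step 2: two replicas.} We use the random-cluster representation of \citet{edwards1988} for a pair of replicas, as in \citet{chayes1998}. Fix $A$, $z$ and $\vartheta\in\mathcal N$. Let $y^1,y^2$ be independent draws from $Q_\vartheta$, and let $D=D(y^1)\cup D(y^2)$. The event $|D|>rn$ has probability at most $2\zeta$.

Condition on the unordered pairs $\{y_i^1,y_i^2\}$, which determine $D$, and suppose that $|D|\le rn$. At each node where the replicas differ, encode their order by a sign $\omega_i$. Every choice of signs keeps both replicas in the support of $Q_\vartheta$. The function $\log w_\vartheta(y^1)+\log w_\vartheta(y^2)$ is a sum of terms that involve at most two nodes and are symmetric in the replicas. The conditional law of the signs is therefore proportional to $\exp(\sum_{i<j}\beta_{ij}\omega_i\omega_j)$. Moreover, $2|\beta_{ij}|\le C_1d/n$ unless $i$ and $j$ are adjacent in some layer.

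Attach independent uniform variables to all pairs of nodes. Call $\{i,j\}$ open if $\beta_{ij}\omega_i\omega_j>0$ and its variable is at most $1-e^{-2|\beta_{ij}|}$. Given the open pairs, $\omega$ is uniform among the configurations with $\beta_{ij}\omega_i\omega_j>0$ on all of them. In other words, the open clusters are flipped independently and fairly.

For regular $F$, the difference $F(y^1)-F(y^2)$ is odd in $\omega$, so its conditional mean is zero. Flipping a cluster $T$ changes it by at most $2v(T)$. By the Efron--Stein inequality, its conditional second moment is at most the sum of $v(T)^2$ over the clusters.

Let $\mathcal G$ consist of the pairs that are adjacent in some layer and the pairs whose uniform variable is at most $C_1d/n$. This graph contains all open pairs and is independent of the replicas. Each open cluster lies in a connected component of the subgraph of $\mathcal G$ induced on $D$. Therefore both $\Var_\vartheta F$ and $\langle|y-z|\rangle_\vartheta$ are at most
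\begin{equation}\label{clusters}
\zeta\,v([n])^2+\E\Big[\I\{|D|\le rn\}\sum_{T\text{ component of }D}v(T)^2\ \Big|\ A,z\Big].
\end{equation}

\emph{Step 3: summing over components.} Fix $\mathcal G$, a connected set $T$ of size $k\le rn$, and labelings $u^1,u^2$ with $D(u^1)\cup D(u^2)=T$. There are at most $K^{2k}$ such pairs of labelings. Let $u$ be one of the two with $|D(u)|\ge k/2$. Suppose that $T$ is a component of $D$ and that the replicas agree with $u^1,u^2$ on $T$. Then the replica corresponding to $u$ has the form $u\oplus y'$, with $y'$ as in \eqref{peierls}. This has probability at most $1\wedge\lambda(u)\le\lambda(u)^{t(u)}$, a bound that depends on neither $\vartheta$ nor $F$.

Now take the expectation given $z\in\mathcal Z$. Under the law tilted by $\lambda(u)^{t(u)}$, the $A_{l,e}$ are independent Poisson variables with means at most $C\rho$. Each of the $k^{k-2}$ spanning trees on $T$ is then contained in $\mathcal G$ with probability at most $(Cd/n)^{k-1}$. Given that it is, the number of edges meeting $T$ is stochastically at most $k+{\rm Poisson}(Cdk)$, so $v(T)^2$ has mean at most $(Cdk)^2$. By \eqref{moment}, the supremum over $\vartheta$ of the second term in \eqref{clusters} has expectation at most
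\begin{align*}
&\sum_{k\ge1}\binom nkk^{k-2}\Big(\frac{Cd}n\Big)^{k-1}(Cdk)^2K^{2k}e^{-dJ_1\max(1,k/4)}\\
&\qquad\le n\sum_{k\ge1}(Cd)^{k+1}e^{-dJ_1\max(1,k/4)}\le Cnd^5e^{-dJ_1}.
\end{align*}
For $z\notin\mathcal Z$ we use $n\chi\le2v([n])^2$. By the Cauchy--Schwarz inequality, this case and the first term of \eqref{clusters} contribute an amount that is exponentially small in $n$. Since $d\to\infty$ and $d=o(n)$, the second claim follows.
\end{proof}

From now on $\delta$, $\gamma$ and $r$ are fixed, and
\[
\epsilon=\exp\{-(J_0-\delta)(1-\gamma)d\}.
\]
Thus $\E\chi\le\epsilon$ for both $A$ and $A^{(2)}$. The next lemma is a local form of the Nishimori identity, which says that the true labeling behaves like a posterior draw.

\begin{lemma}\label{nishimori}
Let $\Phi(A,Q,y)\in[0,1]$ be $1$-Lipschitz in the probability measure $Q$ with respect to $\TV$. Then
\[
\big|\E\,\Phi(A,Q_\theta,z)-\E\langle\Phi(A,Q_\theta,\cdot)\rangle_\theta\big|\le5\,\E\zeta .
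\]
\end{lemma}

\begin{proof}
Draw $y\sim Q_\theta$, and let $\bar w(x)$ be the normalizing constant of $Q_{\theta,x}$. Given $A$, the pair $(z,y)$ has mass function
\[
\mu(z,y)\ \propto\ w_\theta(z)w_\theta(y)\,\I\{|y-z|\le rn\}/\bar w(z).
\]
If $|y-z|\le rn/2$ and $\zeta<1$, then $\bar w(y)\le(1+\zeta)\bar w(z)$. Hence $\mu(y,z)\ge(1-\zeta)\mu(z,y)$ whenever $|y-z|\le rn/2$. Also $\Pp(|y-z|>rn/2)\le\E\zeta$. It follows that the laws of $(A,z,y)$ and $(A,y,z)$ are within $2\E\zeta$. So $\E\Phi(A,Q_{\theta,z},z)$ is within $2\E\zeta$ of $\E\Phi(A,Q_{\theta,y},y)$. By \eqref{center}, the latter is within $3\E\zeta$ of $\E\Phi(A,Q_{\theta,z},y)$.
\end{proof}

\begin{lemma}\label{impute}
Let $S\subseteq[L]$ have size $s$, and let $u\in(0,1]$ be a constant. Let $Y$ be obtained by keeping each edge of the layers in $S$ with probability $u$. Let $W$ be a random element such that $Y$ is independent of $(A-Y,W)$ given $z$. Let $\vartheta$ be a function of $(z,A-Y,W)$ with $\|\vartheta-\theta\|_\infty\le C\eta$. Draw $y\sim Q_\vartheta$ and set $X=N_S(Y,y)$. Then
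\[
\TV\big(\Law(z,A-Y,W,X),\ \Law(z,A-Y,W,X^*)\big)\le C\big(\sqrt{d\epsilon}+\epsilon\sqrt{sd}\big).
\]
Here, given $(z,A-Y,W)$, the coordinates of $X^*$ are independent Poisson variables with means $\Lambda_{l,k}=u\rho\,\nu_k(z)B_l(k)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the effect of adding one edge.} Condition on $(z,A-Y,W)$ with $z\in\mathcal Z$. Write $\vartheta=(\pi',B')$, $\alpha=(l,k)$ and $q^\vartheta_e(k)=Q_\vartheta(y_e=k)$. Let $\Pi$ be the law of $X^*$.

Fix a labeling $y$ with $|y-z|\le rn$, and regard $g_y=Q_\vartheta(y)$ and $X_y=N_S(Y,y)$ as functions of $Y$. Adding an edge at $e$ in layer $l$ multiplies each weight $w_\vartheta(y')$ by $B'_l(y'_e)$. It therefore multiplies $g_y$ by $B_l'(y_e)/\sum_{k'}q_e^\vartheta(k')B'_l(k')$. Define
\[
\Gamma_\alpha(y)=\sum_{e:\,y_e=k}\frac{B_l(z_e)B_l'(k)}{\sum_{k'}q_e^\vartheta(k')B_l'(k')},\qquad
f_y(\bm x)=\frac{\E[g_y\I\{X_y=\bm x\}]}{\Pi(\bm x)}.
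\]
Let $\bm e_\alpha$ be the $\alpha$th unit vector. We have $\Lambda_\alpha\Pi(\bm x)=(\bm x_\alpha+1)\Pi(\bm x+\bm e_\alpha)$, and a Poisson variable $Z$ satisfies $\E Zh(Z)=\E Z\cdot\E h(Z+1)$. Applying the latter identity to each $Y_{l,e}$ with $y_e=k$ gives
\[
\Lambda_\alpha\Pi(\bm x)f_y(\bm x+\bm e_\alpha)=\E\big[X_{y,\alpha}\,g_y\I\{X_y=\bm x+\bm e_\alpha\}\big]=\E\big[u\rho\,\Gamma_\alpha(y)\,g_y\I\{X_y=\bm x\}\big].
\]
With $\nabla_\alpha f(\bm x)=f(\bm x+\bm e_\alpha)-f(\bm x)$, this reads
\[
\Pi(\bm x)\sqrt{\Lambda_\alpha}\,\nabla_\alpha f_y(\bm x)=\E\Big[g_y\I\{X_y=\bm x\}\frac{u\rho\,\Gamma_\alpha(y)-\Lambda_\alpha}{\sqrt{\Lambda_\alpha}}\Big].
\]
The density of $X$ with respect to $\Pi$ is $\sum_yf_y$. Apply Lemma \ref{cheeger} to each $f_y$, move the Euclidean norm over $\alpha$ inside the expectation, and sum over $\bm x$ and $y$. Since $\Lambda_\alpha\ge cm$, we obtain
\begin{equation}\label{score}
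\TV(\Law(X),\Pi)\le\frac{C\sqrt m}{n^2}\,\E\Big[\sum_\alpha\big\{\Gamma_\alpha(y)-\nu_k(z)B_l(k)\big\}^2\Big]^{1/2},
\end{equation}
where now $y\sim Q_\vartheta$ and the square root is inside the expectation. We average this over the conditioning variables. The event $z\notin\mathcal Z$ costs at most $e^{-cn}$.

\emph{Step 2: three error terms.} Fix $\alpha=(l,k)$. Let $\phi(q,b)=q(k)b(k)/\sum_{k'}q(k')b(k')$ and
\[
\Psi(y)=\sum_eB_l(y_e)\phi(q_e^\theta,B_l)-\nu_k(y)B_l(k).
\]
Since $\langle\Gamma_\alpha\rangle_\vartheta=\sum_eB_l(z_e)\phi(q^\vartheta_e,B_l')$, the expression in braces in \eqref{score} equals
\[
\big\{\Gamma_\alpha(y)-\langle\Gamma_\alpha\rangle_\vartheta\big\}+\sum_eB_l(z_e)\big\{\phi(q_e^\vartheta,B'_l)-\phi(q_e^\theta,B_l)\big\}+\Psi(z).
\]
The function $\Gamma_\alpha/(Cn)$ is regular, so the first term has second moment at most $Cn^3\epsilon$.

For the second term, $\phi$ is Lipschitz in $q$. Its derivatives in $b$ are at most $Cq(k)(1-q(k))\le C(1-q(z_e))$ in absolute value. The term is therefore bounded by
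\[
C\sum_e\|q_e^\vartheta-q_e^\theta\|_1+C\eta\sum_e\big(1-q_e^\theta(z_e)\big).
\]
The last sum is at most $n\langle|y-z|\rangle_\theta\le n^2\chi$. The first sum equals $\langle F\rangle_\vartheta-\langle F\rangle_\theta$ for
\[
F(y)=\sum_e{\rm sgn}\{q_e^\vartheta(y_e)-q_e^\theta(y_e)\},
\]
and $F/(2n)$ is regular. By \eqref{lip}, the second term is at most $Cn^2\chi\eta$ in absolute value, for all $\alpha$ simultaneously.

For the third term, the definition of $\phi$ gives $\langle B_l(y_e)\rangle_\theta\,\phi(q^\theta_e,B_l)=q_e^\theta(k)B_l(k)$. Hence $\langle\Psi\rangle_\theta=0$. As $\Psi/(Cn)$ is regular, $\langle\Psi^2\rangle_\theta\le Cn^3\chi$. The function $\Psi$ depends on $(A,z)$ only through $Q_\theta$, and Lemma \ref{nishimori} applies to $\Psi^2/(Cn^4)$. Thus $\E\Psi(z)^2\le Cn^3\epsilon+Cn^4e^{-cn}\le Cn^3\epsilon$.

There are at most $K^2s$ indices $\alpha$. The average of \eqref{score} is therefore at most $C\sqrt{sm}\,(\sqrt{\epsilon/n}+\epsilon\eta)$. Finally, $sm/n\le d$ and $m\eta^2=d$.
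\end{proof}

\begin{lemma}\label{pilot}
Up to renaming, $|x-z|=o_P(n)$ and $\|R_n-R(z)\|_\infty=O_P(\sqrt{\epsilon/n}+\epsilon\eta)$. The same rate holds for $\|\hat\pi-\bm n/n\|_\infty$, and $\|\hat\vartheta-\theta\|_\infty\le C\eta$ with probability tending to one.
\end{lemma}

\begin{proof}
\emph{Step 1: the labeling $x$.} Let $\ell(y,B')$ be the log-likelihood ratio of $(y,B')$ against $(z,B)$ based on $A'$, and let
\[
h(y,B')=\tfrac{1-\gamma}2\rho\sum_{l,e}\big(\sqrt{B'_l(y_e)}-\sqrt{B_l(z_e)}\big)^2.
\]
Then $\E[e^{(\ell+h)/2}\mid z]=1$. Restrict the entries of $B'$ to a grid of fixed mesh $\tau$. As $L=o(n)$, there are at most $e^{Cn}$ pairs $(y,B')$ on the grid. With probability tending to one, $\ell+h\le Cn$ for all of them, and $A'$ has at most $Cnd$ edges. Rounding $B'$ to the grid then changes $\ell+h$ by at most $C\tau nd$. The maximizer $(x,B')$ has $\ell\ge0$ and $\tau$ is arbitrary, so $h(x,B')=o_P(nd)$. Equivalently,
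\[
\sum_i\sum_{l,j}(B'_{l,x_ix_j}-B_{l,z_iz_j})^2=o_P(n^2L).
\]
On $[1/\kappa,\kappa]^2$ we have $\psi_t(p,q)\le C(p-q)^2$. Hence, for $z\in\mathcal Z$, the rows $(B_{l,z_iz_j})_{l,j}$ of two nodes in different communities are at squared distance at least $c_1nL$, for a constant $c_1>0$. Call $i$ good if its inner sum in the last display is less than $c_1nL/4$. All but $o_P(n)$ nodes are good. Two good nodes with the same $x$-label have the same fitted row, and so the same $z$-label. With probability tending to one, all $K$ communities contain good nodes. Then $x$ and $z$ agree on the good nodes after a permutation.

\emph{Step 2: the iteration.} Let $R_*=R(z)$. Then $R_*={\rm diag}(\pi)+o_P(1)$, $R_0=R_*+o_P(1)$ and $R_*^T\bm1=\bm n/n$. Given $(z,x)$, the mean of $\hat G_l$ is $R_*B_lR_*^T+O(1/n)$. Since $\log L=o(m)$, the Poisson tail bound and a union bound give, with probability tending to one,
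\begin{equation}\label{sup}
\max_l\|\hat G_l-R_*B_lR_*^T\|_\infty\le C\sqrt{(\log L)/m}+C/n\le C\eta .
\end{equation}
Also $\|\bm n/n-\pi\|_\infty=O_P(n^{-1/2})=o_P(\eta)$. So there is a constant $c_0>0$ such that, with probability tending to one,
\begin{equation}\label{chart}
\|\vartheta(R)-\theta\|_\infty\le C(\|R-R_*\|_\infty+\eta)\le r\quad\text{whenever }\|R-R_*\|_\infty\le c_0 .
\end{equation}

Let $\zeta$, $\chi$ and $\langle\cdot\rangle$ now refer to $A^{(2)}$, and put $\Xi=\|\langle R\rangle_\theta-R(z)\|_F$. Renaming $x$ does not change $\Xi$. The entries of $nR(\cdot)$ are regular. Apply Lemma \ref{nishimori} to a constant multiple of $\|\int R\,dQ-R(y)\|_F^2$, averaged over the splitting of $A^{(2)}$. This gives $\E\Xi^2\le C\epsilon/n$. If $\|R_t-R_*\|_\infty\le c_0$, then \eqref{center}, \eqref{lip} and \eqref{chart} yield
\[
\|R_{t+1}-R_*\|_\infty\le2\zeta+C\chi\,(\|R_t-R_*\|_\infty+\eta)+\Xi .
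\]
With probability tending to one, $C\chi\le1/2$ and $2\zeta+C\chi\eta+\Xi\le c_0/2$. By induction, $\|R_n-R_*\|_\infty\le2^{-n}+2(2\zeta+C\chi\eta+\Xi)$. Lemma \ref{local} and \eqref{chart} give the remaining claims.
\end{proof}

The last lemma gives the lower bounds. It is proved directly for Bernoulli edges.

\begin{lemma}\label{lower}
Let $S_0\subseteq[L]$ satisfy $\limsup dJ_0/\log|S_0|<1/2$, and let $\theta^0\in\Omega$ have $J(\theta^0)\le J_0$. There are priors on $\mathcal U(\theta^0)$ and numbers $t_n$ such that the probability of \eqref{ball} tends to one for an estimator based on $N_{S_0}$, and tends to zero for every randomized estimator based on $A$.
\end{lemma}

\begin{proof}
Choose $S\subset S_0$ of size $s=\lfloor|S_0|/d^2\rfloor$. Then
\begin{equation}\label{size}
ds/L\le1/d,\qquad \sqrt s\,e^{-dJ_0}\ge e^{cd}.
\end{equation}
Choose $a\ne b$ with $\max_tJ_t(a,b)\le J_0$ at $\theta^0$. Under the prior, $B_l=B_l^0$ for $l\notin S$, and
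\[
B_l=B_l^0+m^{-1/2}\xi_l\,(\bm e_a-\bm e_b)(\bm e_a-\bm e_b)^T\qquad(l\in S),
\]
where the $\xi_l$ are independent uniform signs. By projection onto the convex hull of the support, we need only consider estimators $\hat\xi\in[-1,1]^S$. The loss in \eqref{ball} is then $4\|\hat\xi-\xi\|_2^2/m$. The point of this prior is that $B_{l,ac}+B_{l,bc}$ does not depend on $\xi$, for any $c$.

Some edges will be generated in two stages. The slot $(l,e)$ is \emph{marked} with probability $4\kappa\rho$, independently of everything else. A mark is \emph{accepted} as an edge with probability $B_l(z_e)/(4\kappa)$.

\emph{Step 1: nodes whose labels are fair coins.} This step uses only the layers outside $S$. Let $I_0$ be the first $\lfloor n/d^2\rfloor$ nodes, and generate the edges inside $I_0$ in two stages. Let $I_1$ be the set of nodes in $I_0$ that meet no mark. A given node meets a mark with probability at most $4\kappa/d$, so $|I_1|=(1-o_P(1))|I_0|$.

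Condition on these marks and on the labels outside $I_0$. For $i\in I_1$, let $O_i$ record the edges from $i$ to the complement of $I_0$, and let $P_c$ be its law when $z_i=c$. The pairs $(z_i,O_i)$, $i\in I_1$, are independent and identically distributed. If $z_i\in\{a,b\}$, put $i$ in the \emph{hidden set} $H$ with probability
\[
\min\{\pi_aP_a(O_i),\pi_bP_b(O_i)\}\big/\{\pi_{z_i}P_{z_i}(O_i)\},
\]
independently over $i\in I_1$. Let $\mathcal F_1$ be generated by the marks, the set $H$, the labels outside $H$, and all layers outside $S$. By Bayes' rule, given $\mathcal F_1$, the labels in $H$ are independent and uniform on $\{a,b\}$. The vector $\xi$ is independent of these labels and of $\mathcal F_1$.

Each node of $I_1$ is hidden with probability at least $(2/\kappa)\sum_o\min\{P_a(o),P_b(o)\}$. Let $Z_t=\sum_oP_a(o)^tP_b(o)^{1-t}$. Each slot leading to a node of label $c$ contributes to $Z_t$ a factor $1-\rho\psi_t(B^0_{l,ac},B^0_{l,bc})+O(\rho^2)$. With probability tending to one, each label $c$ occurs at most $n(\pi_c+n^{-1/4})$ times outside $I_0$. Then $Z_t\ge e^{-dJ_0-o(d)}$ for all $t\in[0,1]$.

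The function $Z_t$ is convex with $Z_0=Z_1=1$, so it has a stationary point $t\in(0,1)$. Under the product law $P_a^tP_b^{1-t}/Z_t$, the variable $\ell=\log(P_a/P_b)$ has mean zero and variance $O(d)$. Writing $\tilde\E$ for expectation under this law, Jensen's inequality gives
\[
\sum_o\min\{P_a(o),P_b(o)\}\ge Z_t\,\tilde\E e^{-|\ell|}\ge Z_te^{-C\sqrt d}.
\]
The size of $H$ is conditionally binomial, and its mean diverges by \eqref{size}. So, with probability tending to one,
\begin{equation}\label{hidden}
ne^{-dJ_0-o(d)}\le|H|\le n/d^2 .
\end{equation}

\emph{Step 2: most edges at hidden nodes carry no information.} In the layers of $S$, generate the edges that meet $H$ in two stages. Call a node of $H$ \emph{crowded} if it meets at least two of these new marks, or a new mark with both ends in $H$. Let $\mathcal F_2$ be generated by $\mathcal F_1$, the new marks, and the labels of the crowded nodes. It is independent of $\xi$. We give the estimator both $A$ and $\mathcal F_2$.

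An uncrowded hidden node meets at most one new mark, whose other end has a revealed label $c$. Averaged over the node's own label, this mark is accepted with probability $(B_{l,ac}+B_{l,bc})/(8\kappa)$, which is free of $\xi$. Given $\mathcal F_2$, that label affects no other observation. These acceptance indicators can therefore be dropped. What remains is, given $\mathcal F_2$, a product over $l\in S$ of experiments about $\xi_l$. Each consists of independent trials as in Lemma \ref{mmse}, of two kinds:
\begin{itemize}
\item pairs disjoint from $H$ with both labels in $\{a,b\}$, each of weight $\asymp\rho/m=n^{-2}$;
\item marks at crowded nodes, each of weight at most $C/m$.
\end{itemize}
The mean number of new marks at a node is at most $\mu=4\kappa ms/n$, and $\mu\le4\kappa/d$ by \eqref{size}. Given $\mathcal F_1$, the mean number of marks at crowded nodes is thus at most $|H|\mu(\mu+|H|/n)\le C|H|\mu/d$. The trials of the second kind therefore have total weight $O_P(s|H|/(nd))$.

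\emph{Step 3: Bayes risks.} Let $\mathcal R(k_a,k_b)$ be the Bayes risk for the loss $\|\hat\xi-\xi\|_2^2$ when we observe all pairs among $k_a$ nodes known to have label $a$ and $k_b$ nodes known to have label $b$. Put $\bar{\mathcal R}=\mathcal R(\lfloor n\pi_a\rfloor,\lfloor n\pi_b\rfloor)$. Let $\mathcal R^*$ be the Bayes risk, given $\mathcal F_2$, of the experiment in Step 2.

We apply Lemma \ref{mmse} three times, noting that the pairs in one layer have total weight $O(1)$. Passing from the nominal sizes to $(n_a,n_b)$ adds or removes $O_P(n^{3/2})$ trials per layer, and changes the risk by $O_P(s/\sqrt n)=O_P(\sqrt s)$. Deleting $H$ removes at least $cn|H|$ trials per layer, and raises the risk by at least $cs|H|/n$. Adding the trials of the second kind lowers it by $O_P(s|H|/(nd))$. By \eqref{size} and \eqref{hidden}, $s|H|/n\ge e^{cd}\sqrt s$ with probability tending to one. Hence
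\[
\Pp\big(\mathcal R^*\ge\bar{\mathcal R}+2d\sqrt s\big)\to1 .
\]

\emph{Step 4: concentration.} Given $(A,\mathcal F_2)$, the $\xi_l$ are independent. For any estimator, $\|\hat\xi-\xi\|_2^2$ thus has conditional variance $O(s)$, and its conditional mean is at least the sum of the posterior variances. Given $\mathcal F_2$, these variances are independent, lie in $[0,1]$, and have total mean $\mathcal R^*$. By Chebyshev's inequality, $\Pp(\|\hat\xi-\xi\|_2^2\le\bar{\mathcal R}+d\sqrt s)\to0$ uniformly over estimators.

The oracle applies to $N_S$ the Bayes rule for the nominal sizes, which depends only on the counts of types $\{a,a\}$, $\{a,b\}$ and $\{b,b\}$. If the sizes were nominal, its loss would be a sum of $s$ independent bounded terms with total mean $\bar{\mathcal R}$. Given $(z,\xi)$, the law of these counts is within $o_P(1)$ of the nominal law. Indeed, by \eqref{poisson} both may be replaced by Poisson laws, and the Kullback--Leibler divergence between these is $O_P(sm/n)=O_P(1/d)$. The oracle's loss is therefore at most $\bar{\mathcal R}+d\sqrt s$ with probability tending to one. Take $t_n=4(\bar{\mathcal R}+d\sqrt s)/m$.
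\end{proof}

\subsection{Main proofs}\label{proofs}
\subsubsection*{Proof of Theorem \ref{main}}
\textbf{Part (a):} Take $\delta$ and $\gamma$ so small that $\epsilon\le L^{-1/2-c}$, and take $r$ as in Lemma \ref{local}. Then $\epsilon\sqrt L\le e^{-cd}$, so the bound in Lemma \ref{impute} tends to zero for $S=[L]$.

Renaming $x$ renames all later quantities in the same way, in law. We may therefore take $x$ to be aligned with $z$. Then $x$ and $\hat\vartheta$ are functions of $(z,A^{(2)},A')$. We make three replacements in turn, each of which changes the law of $(z,\hat{\bm n},\hat N)$ by $o(1)$.

(i) By Lemma \ref{pilot}, $\|\hat\pi-\pi\|_\infty=o_P(\eta)$ and
\[
\|n\hat\pi-\bm n\|_\infty=O_P\big(\sqrt n(\sqrt\epsilon+\epsilon\sqrt L)\big)=o_P(\sqrt n/d).
\]
Also $\sqrt n/d\to\infty$. Moving the center of either uniform law in Steps 4 and 5 by a vanishing fraction of its radius changes that law by $o(1)$. We may thus replace $\tilde\pi$ by $\pi+U$ and $\hat{\bm n}$ by $\bm n+V$. Here $U$ and $V$ have the corresponding uniform laws centered at zero and are independent of everything else.

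(ii) In Step 3, replace $\hat\vartheta$ by $\theta$ on the event $\|\hat\vartheta-\theta\|_\infty>C\eta$, and replace the center $x$ by $z$. This costs $o(1)$ by Lemmas \ref{local} and \ref{pilot} and \eqref{center}. Apply Lemma \ref{impute} with $Y=A^{(1)}$ and $W=(A',U,V)$. The later steps use neither $A^{(1)}$ nor $y^{(1)}$. We may therefore assume that, given $(z,A^{(2)},A',U,V)$, the coordinates of $X^{(1)}$ are independent Poisson variables with means $\gamma\rho\nu_k(z)B_l(k)$.

(iii) Now $\tilde\vartheta$ is a function of $(X^{(1)},U)$, and $(X^{(1)},U,V)$ is independent of $A^{(2)}$ given $z$. As in \eqref{sup}, $\|\tilde\vartheta-\theta\|_\infty\le C\eta$ with probability tending to one. Truncate $\tilde\vartheta$ and recenter as in (ii). Apply Lemma \ref{impute} to the network $A^{(2)}$, with $u=1$ and $W=(X^{(1)},U,V)$. We may then assume that, given $(z,X^{(1)},U,V)$, the coordinates of $X^{(2)}$ are independent Poisson variables with means $(1-\gamma)\rho\nu_k(z)B_l(k)$.

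Adding the two Poisson arrays, we conclude that
\begin{equation}\label{joint}
\TV\big(\Law(z,\hat{\bm n},\hat N),\ \Law(z,\bm n+V,N)\big)\to0,
\end{equation}
where $V$ is independent of $(z,N)$ and $\|V\|_\infty\le\sqrt n/d$.

It remains to remove $V$. Let $\Pi_{\bm n}$ be the law of $N$ given the sizes. For $z\in\mathcal Z$, the means under $\Pi_{\bm n}$ and $\Pi_{\bm n+V}$ are of order $m$ and differ by factors $1+O(1/(d\sqrt n))$. The Kullback--Leibler divergence between these laws is $O(Lm/(nd^2))=O(1/d)$. We may therefore draw $N$ from $\Pi_{\bm n+V}$ instead. Finally, $\TV(\Law(\bm n+V),\Law(\bm n))\to0$ by the local limit theorem for the multinomial law, since $\|V\|_\infty=o(\sqrt n)$. Hence $\Law(\hat{\bm n},\hat N)$ is within $o(1)$ of $\Law(\bm n,N)$. By \eqref{poisson} this also holds for Bernoulli edges. Regenerating a network and a partition from $(\hat{\bm n},\hat N)$ gives $\Delta(\Omega(J_0))\to0$.

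\textbf{Part (b):} The statement about \eqref{ball} is Lemma \ref{lower} with $S_0=[L]$. Consider the event that the oracle estimator of that lemma satisfies \eqref{ball} for at least one of the $K!$ namings of the communities. For each $\theta$, this is an event about a network and a partition. Its probability, averaged over the prior, tends to one for $(A,[z])$. For $T(A)$, each naming defines an estimator based on $A$, so the averaged probability is at most $K!\cdot o(1)$, uniformly in $T$. Thus $\Delta(\mathcal U(\theta^0))\to1$. \hfill$\square$

\subsubsection*{Proof of Corollary \ref{clt}}
By \eqref{joint}, we may replace $(\hat{\bm n},\hat N)$ by $(\bm n+V,N)$. Condition on $z\in\mathcal Z$ and on $V$. A Poisson variable $Z$ with large mean $\Lambda$ has entropy $\frac12\log(2\pi e\Lambda)+O(1/\Lambda)$ \citep{evans1988}, where in this formula $\pi$ is the usual constant. The variable $Z+\upsilon$ has differential entropy equal to this value, mean $\Lambda$ and variance $\Lambda+1/12$. Its Kullback--Leibler divergence from the normal law with mean and variance $\Lambda$ is therefore $O(1/\Lambda)$.

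Here $\Lambda=\rho\nu_{ab}B_{l,ab}\asymp m$ and $L=o(m)$. So we may replace all the variables $N_{l,\{a,b\}}+\upsilon_{l,ab}$ by independent normal variables with these means and variances. Each standardized coordinate is then normal with mean $\varepsilon\sqrt\Lambda$ and variance $(1+\varepsilon)^2$, where $\varepsilon=O(1/(d\sqrt n))$ accounts for $V$. The total divergence from the standard normal law is $O(Lm/(nd^2))=O(1/d)$. Pinsker's inequality completes the proof. \hfill$\square$

\subsubsection*{Proof of Theorem \ref{subset}}
\textbf{Part (a):} Take $\delta$ and $\gamma$ so small that $\epsilon\sqrt s\le e^{-cd}$. Removing $o(L)$ layers changes $d$ by a factor $1-o(1)$ and $J(\theta)$ by $o(1)$. For small $r$, Lemma \ref{pilot} therefore applies to the layers outside $S$, with $J_0/2$ in place of $J_0$. It gives $|x-z|=o_P(n)$ and $\|R_n-R(z)\|_\infty=o_P(\eta)$. The bounds \eqref{sup} and \eqref{chart} hold for all layers, so $\|\hat\vartheta-\theta\|_\infty\le C\eta$ with probability tending to one.

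Truncate and recenter in Step 3 as before, and apply Lemma \ref{impute} with $Y$ equal to the part of $A^{(1)}$ in the layers of $S$. We may then assume that $X_S^{(1)}$ has the oracle's Poisson law and is independent of $(A^{(2)},A')$ given $z$. The modified $\tilde\vartheta$ is a function of $z$, $X_S^{(1)}$, and the layers of $A^{(2)}$ and $A'$ outside $S$. It is within $C\eta$ of $\theta$ with probability tending to one. Truncate and recenter again. Apply Lemma \ref{impute} to $A^{(2)}$ with $u=1$, letting $W$ consist of $X_S^{(1)}$ and the layers of $A'$ outside $S$. Both applications cost $O(\sqrt{d\epsilon}+\epsilon\sqrt{sd})=o(1)$. Adding the two Poisson arrays and using \eqref{poisson} proves the claim.

\textbf{Part (b):} Use Lemma \ref{lower} with $S_0=S$, and the event from the proof of Theorem \ref{main}(b). That event now depends only on the counts in the layers of $S$, and it is invariant under renaming. \hfill$\square$

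\subsection{Auxiliary lemmas}\label{aux}
The first lemma is a dimension-free $L^1$ Poincar\'e inequality. Its proof follows the semigroup argument of \citet{ledoux1994}.

\begin{lemma}\label{cheeger}
Let $X$ have finitely many independent Poisson coordinates with means $\Lambda_\alpha>0$. For every integrable $f\ge0$,
\[
\E|f(X)-\E f(X)|\le2\,\E\sqrt{\textstyle\sum_\alpha\Lambda_\alpha\{\nabla_\alpha f(X)\}^2}.
\]
\end{lemma}

\begin{proof}
Truncating $f$ from above does not increase $|\nabla_\alpha f|$, so we may assume that $f$ is bounded. Let $g={\rm sgn}(f-\E f(X))$. Let $X_t$ keep each unit of $X$ with probability $t$, and let $Z_t$ be an independent Poisson vector with means $(1-t)\Lambda_\alpha$. The Poisson covariance identity \citep[Theorem 20.2]{last2017} states that
\[
{\rm Cov}(f(X),g(X))=\int_0^1\sum_\alpha\Lambda_\alpha\,\E\big[\nabla_\alpha f(X)\,\nabla_\alpha g(X_t+Z_t)\big]\,dt .
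\]
Let $\bar Z_\alpha$ be the standardized coordinates of $Z_t$, which are orthonormal. Then
\[
\sqrt{\Lambda_\alpha}\,\E[\nabla_\alpha g(X_t+Z_t)\mid X,X_t]=(1-t)^{-1/2}\,\E[g(X_t+Z_t)\bar Z_\alpha\mid X,X_t].
\]
By Bessel's inequality, the vector of these numbers has Euclidean norm at most $(1-t)^{-1/2}$. Apply the Cauchy--Schwarz inequality in $\alpha$ and integrate over $t$.
\end{proof}

\begin{lemma}\label{mmse}
Let $\xi$ be a uniform sign. Given $\xi$, consider independent Bernoulli trials with success probabilities $p_i+\xi h_i$, where $|h_i|\le\frac12\min(p_i,1-p_i)$. Call $\iota_i=h_i^2/\{p_i(1-p_i)\}$ the weight of trial $i$. Adding a trial of weight $\iota$ lowers the minimum mean squared error for $\xi$ by at most $4\iota$. If the earlier trials have total weight at most $M$, it lowers it by at least $\frac49e^{-8M}\iota$.
\end{lemma}

\begin{proof}
Let $\mu$ be the posterior mean after the earlier trials, and let $\bar p=p+\mu h$ be the predictive probability of the new one. The new observation is binary, so the updated posterior mean is affine in it. The decrease in risk is therefore $\E[h^2(1-\mu^2)^2/\{\bar p(1-\bar p)\}]$. The ratio $\bar p(1-\bar p)/\{p(1-p)\}$ lies in $[1/4,9/4]$, which gives the upper bound. Next, $\E\sqrt{1-\mu^2}$ is the Hellinger affinity between the two laws of the earlier trials. It equals
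\[
\prod_i\Big(\sqrt{p_i^2-h_i^2}+\sqrt{(1-p_i)^2-h_i^2}\Big)\ge\prod_i(1-\iota_i)\ge e^{-2M},
\]
since $\iota_i\le1/4$. Jensen's inequality gives $\E(1-\mu^2)^2\ge e^{-8M}$.
\end{proof}

\end{document}
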